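# A short proof of the Schur parametrization of low-rank approximants

Claude

*Autonomous unpublished manuscript*

Let H be a matrix with d singular values above a tolerance ε > 0 and none equal to it. Van der Veen showed that a J-unitary factorization of $[\varepsilon I \;\; H]$ exists, and that it parametrizes the rank-d matrices within 2-norm distance ε of H. We give a short proof of both statements. The J-unitary factor is obtained by scaling and reordering the columns of one explicit matrix. The parametrization then follows from a single identity, which gives the rank of every matrix within distance ε of H. Apart from elementary linear algebra, only the existence of the SVD is used.

Keywords: low-rank approximation, J-unitary matrices, linear fractional transformations.

## 1. INTRODUCTION AND MOTIVATION

The subject of this paper is the following problem. We are given a real or complex matrix $H : m \times n$ and a number ε > 0 that is not a singular value of H. Writing d for the number of singular values that exceed ε, we ask for all $\hat H$ with

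$$\begin{array}{ll}(a) & \|H-\hat H\| \le \varepsilon, \\ (b) & \operatorname{rank}(\hat H) \le d, \end{array} \tag{1}$$

where $\|\cdot\|$ is the 2-norm.

Van der Veen's answer [1] has two parts. His theorem 1 provides a J-unitary matrix Θ that compresses $[\varepsilon I \;\; H]$ to m nonzero columns, and derives one solution from it. His theorem 2 says that every solution has rank exactly d and is a linear fractional function of a contraction $S_L$ with a zero block $(S_L)_{12}$. The first part is proved in [1] and the second in the journal version [2]; see also [3]. These are the simplest earlier proofs known to us. They involve the following steps.

1. *Existence of Θ.* One takes an indefinite Cholesky factor of $\varepsilon^2 I - HH^H$ and solves a linear system for m columns of Θ. These are completed to a J-unitary matrix, and the signs are counted with the SVD and the law of inertia. The completion is an instance of Witt's extension theorem, and is asserted without proof in [1].

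2. *One solution.* Invertibility and norm inequalities for the blocks of a J-unitary matrix are derived, and then applied to the error of the central approximant.

3. *All solutions.* The conditions on $S_L$ are shown to be sufficient, and separately to be necessary. For necessity, the error is pulled back through Θ to define $S_L$, after which (b) is used to force $(S_L)_{12} = 0$. (Our description of this step of [2] is from memory.)

We replace step 1 by writing down all m + n columns of Θ at once, up to scale and order. Their Gram matrix with respect to J is diagonal, so the signs can be read off. The Cholesky factorization, the extension theorem and the law of inertia all disappear. For steps 2 and 3 we set (b) aside and show that every $\hat H$ satisfying (a) has a unique parameter $S_L$, for which

$$\operatorname{rank}(\hat H) = d + \operatorname{rank}\,(S_L)_{12}.$$

This one formula gives necessity, sufficiency, the minimality of d and the rank of the central approximant. It holds for every admissible Θ, including one computed by the Schur algorithm of [1].

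The tools are classical. The lemma in section 2 is the action of J-unitary matrices on contractions, which goes back to Krein (see [4]) and underlies the interpolation theory of Ball and Helton [5]. Its use as the change of variables for problem (1) is due to van der Veen, and we retain it. Our explicit matrix is an unnormalized form of the Halmos extension of a strict contraction (see, *e.g.*, [6]), used here without assuming contractivity. On each pair of singular vectors it amounts to one of the hyperbolic rotations listed in [1]. The resulting factorization is a special hyperbolic SVD, but the general existence theorem for that decomposition [7] is not needed. Best approximants in the 2-norm have been studied by a different method in [8]. The contribution of the present paper is the shorter derivation.

## 2. J-UNITARY MATRICES

Put

$$J = \begin{bmatrix} I_m & \\ & -I_n \end{bmatrix}, \qquad \Theta = \begin{bmatrix} \Theta_{11} & \Theta_{12} \\ \Theta_{21} & \Theta_{22} \end{bmatrix},$$

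with Θ square and partitioned like J. The *energy* of a vector z is $z^H J z$. The matrix Θ is *J-unitary* if $\Theta^H J \Theta = J$. Such a matrix preserves energy. It has the inverse $J\Theta^H J$, so that $\Theta J \Theta^H = J$ as well, and this inverse is again J-unitary. A *contraction* is a matrix of norm at most 1. We need just one fact.

**Lemma.** *Let Θ be J-unitary. The relation*

$$\Theta \begin{bmatrix} -K \\ I_n \end{bmatrix} = \begin{bmatrix} -L \\ I_n \end{bmatrix} Q \qquad \text{for some invertible } Q \tag{2}$$

*is a one-to-one correspondence between the $m \times n$ contractions K and the $m \times n$ contractions L.*

PROOF Let K be a contraction, and write the left side of (2) as $\left[\begin{smallmatrix} -P \\ Q \end{smallmatrix}\right]$. Since Θ preserves energy,

$$\|Qx\|^2 - \|Px\|^2 = \|x\|^2 - \|Kx\|^2 \ge 0 \qquad \text{for all } x.$$

If $Qx = 0$, then $Px = 0$, and so $x = 0$ because Θ is invertible. Thus Q is invertible, and (2) holds for exactly one L, namely $L = PQ^{-1}$. The displayed inequality says that L is a contraction.

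Replacing $(K, L, \Theta, Q)$ by $(L, K, \Theta^{-1}, Q^{-1})$ turns (2) into an equivalent relation. Hence each contraction L likewise determines exactly one K, which is a contraction. ∎

## 3. APPROXIMATION THEORY

We begin with the factorization.

**Theorem 1.** *Let ε > 0, and suppose that exactly d singular values of $H : m \times n$ exceed ε and none equals ε. Then some J-unitary Θ satisfies*

$$[\varepsilon I_m \;\; H]\,\Theta = [A' \;\; B'], \qquad A' = [A \;\; 0_{m \times d}], \qquad B' = [B \;\; 0_{m \times (n-d)}], \tag{3}$$

*with $A : m \times (m-d)$ and $B : m \times d$. For every such Θ, the matrix $\hat H = B'\Theta_{22}^{-1}$ is defined, has rank d, and satisfies $\|H - \hat H\| \le \varepsilon$.*

PROOF Take an SVD $H = U\Sigma V^H$, with U and V unitary and the diagonal of $\Sigma : m \times n$ in nonincreasing order. Define

$$W = \begin{bmatrix} \varepsilon U & -U\Sigma \\ -V\Sigma^H & \varepsilon V \end{bmatrix}.$$

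Multiplying out gives

$$W^H J W = \begin{bmatrix} \varepsilon^2 I_m - \Sigma\Sigma^H & 0 \\ 0 & \Sigma^H\Sigma - \varepsilon^2 I_n \end{bmatrix}, \qquad [\varepsilon I \;\; H]\,W = [\,U(\varepsilon^2 I_m - \Sigma\Sigma^H) \;\;\; 0_{m \times n}\,].$$

The first matrix is diagonal, and its diagonal entries, the energies of the columns of W, are nonzero. Split $W = [W_1 \;\; W_2 \;\; W_3 \;\; W_4]$ as follows:

$$\begin{array}{l|cccc} & W_1 & W_2 & W_3 & W_4 \\ \hline \text{number of columns} & d & m-d & d & n-d \\ \text{sign of the energy} & - & + & + & - \\ \text{image under } [\varepsilon I \;\; H] & * & * & 0 & 0 \end{array}$$

Let Θ be $[W_2 \;\; W_3 \;\; W_1 \;\; W_4]$ with each column w divided by $|w^H J w|^{1/2}$. The signs in the table give $\Theta^H J \Theta = J$, and its last row gives (3).

The assertion about $\hat H$ is the case $S_L = 0$ of theorem 2 below, whose proof uses only (3) and the lemma. ∎

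From here on, Θ is any J-unitary solution of (3), and the SVD is no longer needed. The parameter is an $m \times n$ matrix, partitioned as

$$S_L = \begin{bmatrix} (S_L)_{11} & (S_L)_{12} \\ (S_L)_{21} & (S_L)_{22} \end{bmatrix}, \qquad (S_L)_{11} : (m-d) \times d, \qquad (S_L)_{12} : (m-d) \times (n-d).$$

**Theorem 2.** *Let H, ε and d be as in theorem 1, and let Θ be any J-unitary matrix satisfying (3). Then*

$$\hat H = (B' - A'S_L)(\Theta_{22} - \Theta_{21}S_L)^{-1} \tag{4}$$

*defines a bijection from the $m \times n$ contractions $S_L$ onto the matrices $\hat H$ with $\|H - \hat H\| \le \varepsilon$. The error $S = H - \hat H$ and the rank of $\hat H$ are given by*

$$S = \varepsilon(\Theta_{11}S_L - \Theta_{12})(\Theta_{22} - \Theta_{21}S_L)^{-1}, \tag{5}$$

$$\operatorname{rank}(\hat H) = d + \operatorname{rank}\,(S_L)_{12}. \tag{6}$$

*In particular, the solutions of (1) are exactly the matrices (4) with $\|S_L\| \le 1$ and $(S_L)_{12} = 0$, and all of them have rank d.*

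PROOF By the lemma, the relation

$$\Theta \begin{bmatrix} -S_L \\ I \end{bmatrix} = \begin{bmatrix} -S/\varepsilon \\ I \end{bmatrix} Q, \qquad Q \text{ invertible}, \tag{7}$$

matches the contractions $S_L$ one-to-one with the matrices $\hat H = H - S$ for which $\|S\| \le \varepsilon$. Its lower block row reads $Q = \Theta_{22} - \Theta_{21}S_L$, and its upper block row is then (5). Multiplying (7) on the left by $[\varepsilon I \;\; H]$ and using (3), we get

$$\hat H Q \;=\; B' - A'S_L \;=\; [B \;\; A] \begin{bmatrix} I_d & 0 \\ -(S_L)_{11} & -(S_L)_{12} \end{bmatrix}. \tag{8}$$

The first equality is (4). The square matrix $[B \;\; A]$ is invertible, because by (3) it has the same rank m as $[\varepsilon I \;\; H]$. So $\hat H$ has the rank of the last factor in (8). Row operations with $I_d$ clear the block $(S_L)_{11}$ in that factor, which gives (6). ∎

Equation (8) also identifies the column space of a solution of (1): the columns of $B - A(S_L)_{11}$ form a basis of it.

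Nothing in the two theorems of [1] is lost by assuming ε > 0. If ε = 0, then $d = \operatorname{rank}(H)$, and $\Theta = \operatorname{diag}(I_m, V)$ satisfies (3). The only approximant is H itself. For any J-unitary Θ in (3) we have $H\Theta_{22} = B'$, so (4) and (5) hold with $S_L = 0$.

As an illustration, we evaluate (4) for the particular Θ constructed in theorem 1. Let $U_1$, $V_1$ be the first d columns of U, V, let $\Sigma_1$ be the leading $d \times d$ block of Σ, and put $D = (\Sigma_1^2 - \varepsilon^2 I)^{1/2}$. Choose $(S_L)_{21} = T$, a diagonal contraction, and set the other three blocks to zero. Then

$$B = -U_1 D, \qquad A'S_L = 0, \qquad Q = V \begin{bmatrix} -(\Sigma_1 + \varepsilon T)D^{-1} & 0 \\ 0 & * \end{bmatrix},$$

so that

$$\hat H = U_1\,(\Sigma_1^2 - \varepsilon^2 I)(\Sigma_1 + \varepsilon T)^{-1}\,V_1^H.$$

The choice $T = 0$ gives the central approximant $U_1(\Sigma_1 - \varepsilon^2\Sigma_1^{-1})V_1^H$. The choice $T = -\varepsilon\Sigma_1^{-1}$ gives the truncated SVD $U_1\Sigma_1V_1^H$. Finally, $T = I$ gives $U_1(\Sigma_1 - \varepsilon I)V_1^H$, in which each retained singular value is lowered by ε.

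## REFERENCES

[1] A.J. van der Veen, "Schur method for low-rank matrix approximation," in *Advanced Signal Processing Algorithms, Architectures, and Implementations V*, Proc. SPIE, vol. 2296, 1994.

[2] A.J. van der Veen, "A Schur method for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 17, no. 1, pp. 139–160, 1996.

[3] P. Dewilde and A.J. van der Veen, *Time-Varying Systems and Computations*. Kluwer, 1998.

[4] E. Kissin, V.S. Shulman, and Yu. Turovskii, "Pontryagin-Krein theorem: Lomonosov's proof and related results," arXiv:2005.02745, 2020.

[5] J.A. Ball and J.W. Helton, "A Beurling-Lax theorem for the Lie group U(m,n) which contains most classical interpolation theory," *J. Operator Theory*, vol. 9, pp. 107–142, 1983.

[6] B. Hanzon, M. Olivi, and R.L.M. Peeters, "Balanced realizations of discrete-time stable all-pass systems and the tangential Schur algorithm," arXiv:1012.3272, 2010.

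[7] D.S. Shirokov, "A note on the hyperbolic singular value decomposition without hyperexchange matrices," arXiv:1812.02460, 2018.

[8] M.S. Floater, C. Manni, E. Sande, and H. Speleers, "Best low-rank approximations and Kolmogorov n-widths," *SIAM J. Matrix Anal. Appl.*, vol. 42, no. 1, pp. 330–350, 2021.
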